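# Learning Markov Games with Nonlinear Function Approximation: A Reduction to Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study equilibrium learning in episodic Markov games whose Bellman backups lie in a scaled convex hull of a function class $\mathcal F$. We prove that this problem reduces in polynomial time to an ordinary supervised task: agnostic learning of products $f(z)g(z')$, with $f,g\in\mathcal F$, from i.i.d. examples. The supervised learner is a black box and may be improper. The reduction finds approximate Nash equilibria of two-player zero-sum games and approximate Markov correlated equilibria of $m$-player general-sum games. Its cost is polynomial in $m$ and in the size of the largest individual action set. It needs no simulator, no model class, and no assumed bound on eluder dimension, information gain or coverability. For low-rank MDPs and games with unknown features, it replaces the min-max oracles of earlier model-free algorithms by least-squares regression. The main new tool is an exploration bonus trained by contrastive learning.

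## 1 Introduction

Markov games are the standard model of multi-agent reinforcement learning (RL). When the state space is large, a learner must approximate value functions, and the classes used in practice are nonlinear. Li, Zhou, Gu and Jordan (2022) asked whether two-player games with nonlinear function approximation can be learned efficiently in both samples and computation. They gave such an algorithm for kernel mixture games of small effective dimension.

Their method relies on closed-form confidence sets, which general classes do not have. The general algorithms of Jin et al. (2021) and Huang et al. (2021) optimize over implicit confidence sets and are not known to be efficient. The difficulty is already present with one player. For low-rank MDPs with unknown features, existing model-free algorithms require min-max optimization over the feature class.

Some computational assumption on the class is unavoidable, since RL contains supervised learning. For general classes, the question therefore becomes:

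*Does an efficient supervised learner yield an efficient algorithm for learning Markov games?*

We prove that it does when the class contains all Bellman backups and the learner handles pairs of inputs. Our contributions are the following.

(i) We reduce reward-free exploration in MDPs to agnostic learning of products $f(z)g(z')$ (Theorem 5.3). The reduction accesses $\mathcal F$ only through this learner.

(ii) We extend the reduction to games with any number of players, without enumerating joint actions (Theorem 5.4). It returns a Markov correlated equilibrium, which gives a Nash equilibrium in the two-player zero-sum case.

(iii) For low-rank MDPs and games, we obtain what is to our knowledge the first model-free episodic algorithm whose only oracle is a single minimization over the feature class (Corollary 6.2). The same type of oracle suffices for norm-bounded deep networks. For kernels, sparse features and ensembles of shallow trees, no oracle is needed.

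Our polynomials have large degree, and we make no claim of optimal rates.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $(t)_+=\max\{t,0\}$. For a measure $\mu$, a function $f$ and a transition kernel $\mathbb P$, we write $\mu f=\int f\,d\mu$ and $\mathbb Pf(z)=\int f(x)\,\mathbb P(dx|z)$. The law after one transition from $\mu$ is $\mu\mathbb P$. All functions and algorithms are measurable. Running times count arithmetic operations and reward evaluations at unit cost.

## 2 Related Work

**RL with general function approximation.** Closure under all Bellman backups is assumed by Wang et al. (2020) for general classes, and by Yang et al. (2020) and Qiu et al. (2021) for kernels. Their bounds also involve the eluder dimension or the information gain. The former is exponential even for a ReLU neuron (Dong et al., 2021). Xie et al. (2023) replace such measures by coverability, using a computationally inefficient algorithm. Our Lemma 5.1 is a relative of their potential argument.

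**Reductions to supervised learning.** The closest work is that of Rohatgi and Foster (2025). Building on Misra et al. (2020), they show that realizable regression on pairs of observations is sufficient for reward-free exploration in block MDPs, and necessary under a regularity condition. Realizable regression on single observations is insufficient under cryptographic assumptions (Golowich et al., 2024b). Rohatgi and Foster ask whether regression oracles suffice for low-rank MDPs. They show that the realizable single-observation oracle does not, again under cryptographic assumptions. We show that the agnostic pair oracle does.

Earlier algorithms for low-rank MDPs and related models use one of the following:

- a class containing the transition model (Agarwal et al., 2020; Uehara et al., 2022; Huang et al., 2026);
- min-max oracles (Modi et al., 2024; Mhammedi et al., 2023);
- realizable density ratios (Amortila et al., 2024);
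- resets (Mhammedi et al., 2024).

Golowich et al. (2024a) give a polynomial-time algorithm for sparse linear MDPs. It represents transitions on sampled states, an idea that we also use.

**Learning games with function approximation.** Xie et al. (2020) treat linear zero-sum games, and Ni et al. (2023) treat low-rank games. Cui et al. (2023) and Wang et al. (2023) avoid dependence on the joint action space under per-player assumptions on the function class. Our outer loop follows their scheme of replaying past policies and running no-regret dynamics at each step; see also Daskalakis et al. (2023).

**Borrowed techniques.** Hiding a true successor among decoys comes from contrastive learning (van den Oord et al., 2018). Boosting a model against distinguishers follows Trevisan et al. (2009). Charging errors to a bonus at an earlier step follows Agarwal et al. (2020) and Uehara et al. (2022). Testing a learner on random labels is a standard argument; see Kothari and Livni (2018).

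## 3 Preliminaries

Section 3.1 defines the games and the solution concept. Section 3.2 states our two assumptions.

### 3.1 Markov games

A game has $m$ players, a standard Borel state space $\mathcal S$, and horizon $H$. Player $i$ has an action set $\mathcal A_i$ of size at most $A$. Let $\mathcal A=\prod_i\mathcal A_i$ and $\mathcal Z=\mathcal S\times\mathcal A$.

Each episode starts from a fixed unknown law. At step $h$, the algorithm sees $x_h$, chooses a joint action $a_h$, and observes $x_{h+1}\sim\mathbb P_h(\cdot|z_h)$, where $z_h=(x_h,a_h)$. The transitions are unknown. The rewards $r_{i,h}:\mathcal Z\to[0,1]$ are known and arbitrary.

A Markov joint policy $\sigma$ consists of distributions $\sigma_h(\cdot|x)$ on $\mathcal A$, represented by a sampling program. Let $V^\sigma_{i,h}(x)$ be the expected return of player $i$ from state $x$ at step $h$. Let $Q^\sigma_{i,h}=r_{i,h}+\mathbb P_hV^\sigma_{i,h+1}$ and $V_i^\sigma=\mathbb E\,V^\sigma_{i,1}(x_1)$.

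**Correlated equilibrium and duality gap.** A modification for player $i$ is a sequence of maps $\psi_h:\mathcal S\times\mathcal A_i\to\mathcal A_i$. The policy $\psi\diamond\sigma$ draws $a\sim\sigma_h(\cdot|x)$ and replaces $a_i$ by $\psi_h(x,a_i)$. Define
$$\operatorname{Gap}(\sigma)=\max_i\sup_\psi\big(V_i^{\psi\diamond\sigma}-V_i^\sigma\big).$$
A policy with gap at most $\epsilon$ is an $\epsilon$-approximate Markov correlated equilibrium.

A two-player game is zero-sum if $r_{2,h}=1-r_{1,h}$. The duality gap of a policy pair $(\pi_1,\pi_2)$ is then $\sup_{\pi}V_1^{\pi,\pi_2}-\inf_{\pi}V_1^{\pi_1,\pi}$.

### 3.2 Nonlinear function approximation and pair learners

Let $\mathcal F$ be a class of functions $\mathcal Z\to[-1,1]$ with $\mathcal F=-\mathcal F$. A *backup* is a function $\mathbb P_hV$ with $h\in[H]$ and $V:\mathcal S\to[-1,1]$. The constant $1$ is a backup, and so is the negative of any backup.

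**Assumption 3.1 (Closure).** For a known $B\ge1$, every backup lies in $B\cdot\operatorname{conv}(\mathcal F)$.

Wang et al. (2020) assume that $r_h+\mathbb P_hV$ lies in a class $\mathcal F_0\subseteq[0,H+1]^{\mathcal Z}$ for all $V:\mathcal S\to[0,H]$. Taking differences shows that this implies Assumption 3.1 with $\mathcal F=\pm\mathcal F_0/(H+1)$ and $B=4$.

**Assumption 3.2 (Pair learner).** There is an algorithm $\mathcal L$ with the following property. Let $\gamma\in(0,1)$, and let $\mathcal D$ be any law of $(z,z',\ell)\in\mathcal Z^2\times\{\pm1\}$. From $N(\gamma)$ independent examples, $\mathcal L$ returns a hypothesis $k:\mathcal Z^2\to[-1,1]$ such that
$$\mathbb E\,\mathcal D[\ell\,k(z,z')]\ \ge\ \sup_{f,g\in\mathcal F}\mathcal D[\ell\,f(z)g(z')]-\gamma .$$
The outer expectation is over training, and $1\le N(\gamma)\le(n_0/\gamma)^c$ for some $n_0,c\ge1$.

This is distribution-free agnostic learning, and $k$ need not be a product. The proofs use the two assumptions only through their consequence
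$$\mathcal D[\ell\,f(z)g(z')]\le B^2\big(\mathbb E\,\mathcal D[\ell\,k]+\gamma\big)\qquad\text{for all backups }f,g. \tag{1}$$
The right-hand side is nonnegative because $0$ is a backup. For $\alpha\in(0,1)$, define
$$L(\alpha)=\Big\lceil \frac{2B^2}{\alpha}\,N\Big(\frac{\alpha}{2B^2}\Big)\Big\rceil ,$$
which is polynomial in $B$, $n_0$ and $1/\alpha$.

## 4 Algorithm

We first describe the bonus and the exploration routine for one player, and then the algorithm for games. Every training example uses fresh episodes.

We use a routine `Regress`, built from $\mathcal L$ in Lemma D.1. It takes examples $(z,Y)$ with $Y\in[0,1]$ whose regression function $f^*$ is a $[0,1]$-valued backup. At accuracy $\eta$, it returns $\hat f:\mathcal Z\to[0,1]$ with $\mathbb E|\hat f(z)-f^*(z)|\le\eta$.

**The contrastive bonus.** Suppose $m=1$. For $f:\mathcal Z\to\mathbb R$, let $\bar f(x)$ be the average of $f(x,a)$ over actions. Let $\overline{\mathbb P}_h(\cdot|z)$ be the law of $(x',a')$, where $x'\sim\mathbb P_h(\cdot|z)$ and $a'$ is uniform. Then $\overline{\mathbb P}_hf=\mathbb P_h\bar f$ is a backup whenever $|f|\le1$.

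Fix a law $\mu$ of $z_h$ from which we can sample by playing, and put $\nu=\mu\overline{\mathbb P}_h$. A *lineup* $\omega=(z,y_1,\dots,y_n)$ is generated as follows. Draw $z\sim\mu$ and a uniform hidden index $I\in[n]$. Draw the true successor $y_I\sim\overline{\mathbb P}_h(\cdot|z)$, and draw the other candidates independently from $\nu$.

Algorithm 1 learns weights on the candidates that imitate the true successor. The weights depend on $\omega$ but not on $I$. The bonus is the total weight on unusually heavy candidates.

> **Algorithm 1** `Bonus`$(h,\mu,\alpha,\eta)$
>
> 1. Set $M=L(\alpha)/\alpha$, $\lambda=\eta^2/(24B^2)$, $\gamma=\alpha\lambda/9$, $n=\lceil L(\lambda)/\lambda^2+2M/\eta\rceil$ and $J=\lceil\gamma^{-2}\log n\rceil$. Let $w^1_\omega$ be uniform on $[n]$.
> 2. For $j=1,\dots,J$:
>    - To generate an example, draw $(\omega,I)$, independent indices $I',I''\sim w^j_\omega$, and a uniform sign $\ell$. Put $y=y_{I'}$ if $\ell=1$, and $y=y_I$ otherwise.
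>    - Run $\mathcal L$ with tolerance $\gamma$ on examples $(z,y,\ell)$ to get $k_j$, and on examples $(y_{I''},y,\ell)$ to get $k_j'$.
>    - Set $w^{j+1}_\omega(i)\propto w^j_\omega(i)\,e^{-\gamma c_j(\omega,i)}$, where
>    $$c_j(\omega,i)=k_j(z,y_i)+\sum_{i'}w^j_\omega(i')\,k'_j(y_{i'},y_i)+\lambda\mathbf 1\{w^j_\omega(i)>M/n\}.$$
> 3. For a uniform $j\in[J]$, return $b(\omega)=\sum_iw^j_\omega(i)\,\mathbf 1\{w^j_\omega(i)>M/n\}$.

For every $z$, let $\beta(z)\in[0,1]$ be the mean of $b(\omega)$ over lineups with first entry $z$. The algorithm needs only samples of this mean.

**Exploration.** Algorithm 2 repeatedly maximizes the bonus by fitted value iteration.

> **Algorithm 2** `Explore`$(\epsilon)$
>
> 1. Set, in this order,
> $$\alpha_0=\frac{\epsilon}{12A^4H^2},\quad K=L(\alpha_0),\quad \alpha=\frac{\alpha_0}{2HK},\quad M=\frac{L(\alpha)}{\alpha},\quad \zeta=\frac{\epsilon}{9A^2HM},\quad \eta=\frac{\epsilon\zeta}{6A^3H^2}.$$
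> Let $\pi^0$ be the uniform policy.
> 2. For $t=1,\dots,K$:
>    - Define $\mu_h^t$ as the law of $z_h$ in the following experiment. Choose $j\in\{0,\dots,t-1\}$ and $s\in[h]$ uniformly. Follow $\pi^j$ before step $s$, and act uniformly from step $s$ on.
>    - For each $h$, compute $b_h=$ `Bonus`$(h,\mu_h^t,\alpha,\eta)$.
>    - Set $g_H=0$. For $h=H-1,\dots,1$, let $g_h$ be $H-h$ times the output of `Regress` at accuracy $\eta$, with inputs $z_h\sim\mu_h^t$ and labels
>    $$Y=\frac{b_{h+1}(\omega)+\max_ag_{h+1}(x_{h+1},a)}{H-h}.$$
>    Here the episode continues with uniform actions. The lineup $\omega$ has first entry $z_{h+1}$, true successor $z_{h+2}$, and decoys from $\mu^t_{h+1}\overline{\mathbb P}_{h+1}$.
>    - Set $\pi^t_h(x)=\arg\max_ag_h(x,a)$.
> 3. Return $(\mu^t_h)_{h\in[H]}$ for a uniform $t\in[K]$.

**Games.** For a joint policy $\sigma$, let $\mathcal M_i(\sigma)$ be the MDP in which the other players follow $\sigma$ and player $i$ sees their actions before moving. Its state is $(x,a_{-i})$ and its action is $a_i$, so its state-action space is $\mathcal Z$. We take $\sigma_{H+1}$ to be uniform.

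The routine `Stage`$(\rho,\eta)$ takes state laws $\rho_1,\dots,\rho_H$ and builds $\sigma_H,\dots,\sigma_1$ in turn. To sample from $\sigma_h(\cdot|x)$, it internally simulates $J'$ rounds in which each player runs a no-swap-regret algorithm. In round $j$, the players draw their actions independently, giving a profile $a^j$. Player $i$ then receives the payoff vector
$$v_i^j(a')=r_{i,h}(x,a',a^j_{-i})/H+\hat f_i^j(x,a',a^j_{-i}),\qquad a'\in\mathcal A_i .$$
The sample is $a^j$ for a uniform $j\in[J']$.

The functions $\hat f^j_i$ are trained once, in order of $j$, by `Regress` at accuracy $\eta/(4Am)$. The input is $(x,a',a^j_{-i})$, where $x\sim\rho_h$ and $a'$ is uniform. The label is the return of player $i$ from step $h+1$ under $\sigma$, divided by $H$. The number $J'=\operatorname{poly}(A,1/\eta)$ is fixed in Lemma D.3.

> **Algorithm 3** `PairCE`$(\epsilon)$
>
> 1. Set $\epsilon_1=\epsilon/(2mH^2)$, and let $\zeta$ be the parameter of `Explore`$(\epsilon_1)$. Set $\alpha_1=\zeta\epsilon_1/2$, $T=L(\alpha_1)$ and $\eta_1=\alpha_1/T$. Let $d^0_h$ be the law of $x_h$ under uniform play.
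> 2. For $t=1,\dots,T$:
>    - Set $\rho^t_h=\frac1t\sum_{j=0}^{t-1}d^j_h$ and $\sigma^t=$ `Stage`$(\rho^t,\eta_1)$.
>    - For each $i$, run `Explore`$(\epsilon_1)$ in $\mathcal M_i(\sigma^t)$ to get $\mu^{t,i}$.
>    - Let $d_h^t$ be the average over $i$ of the $\mathcal S$-marginals of $\mu_h^{t,i}$.
> 3. Return $\sigma^t$ for a uniform $t\in[T]$.

**Computational efficiency.** Each parameter is bounded by a composition of a fixed number of polynomials. The weights of a given lineup are computed by replaying the $J$ updates, using $O(Jn^2)$ hypothesis evaluations. A policy $\sigma^t$ evaluates only rewards and its own regressors. An exploration policy evaluates its own regressors and samples from one $\sigma^t$. Evaluation therefore never recurses across rounds or steps, and the total work is polynomial.

## 5 Main Results

Assumptions 3.1 and 3.2 are in force throughout this section. The first lemma limits how often a new state distribution can put mass where its predecessors did not.

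**Lemma 5.1 (Potential).** Let $n\ge L(\alpha)$. Let $d^1,\dots,d^n$ be laws on $\mathcal S$ that are either all equal or all of the form $d^t=q^t\mathbb P_h$ for one $h$. For any $u^1,\dots,u^n:\mathcal S\to[0,1]$,
$$\sum_{t=1}^n d^tu^t\le\alpha n+\sum_{t=1}^n\sum_{1\le j<t}d^ju^t .$$

The second lemma is the main step. If a nonnegative backup has small mean on the successors in the data, then its conditional mean is controlled by the bonus.

**Lemma 5.2 (Contrastive bonus).** For $\alpha,\eta\in(0,1)$, the output of `Bonus`$(h,\mu,\alpha,\eta)$ satisfies $\mathbb E[\mu\beta]\le3\alpha$. Moreover, there is a random variable $\Xi\ge0$ with $\mathbb E\,\Xi\le\eta$ such that, simultaneously for all backups $f$ with $0\le f\le1$,
$$\mu\big(\overline{\mathbb P}_hf-\beta-M\,\nu f\big)_+\le\Xi .$$

The factor $M$ depends on $\alpha$ but not on $\eta$. We can therefore make the residual error much smaller than the error being propagated. This prevents exponential growth over the horizon.

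**Theorem 5.3 (Reward-free exploration).** Let $m=1$ and $\epsilon\in(0,1)$. For the output $(\mu_h)$ of `Explore`$(\epsilon)$, there is a random variable $\Xi\ge0$ with $\mathbb E\,\Xi\le\epsilon$ such that
$$\mathbb E_\pi V(x_h)\le\mu_hV/\zeta+\Xi$$
simultaneously for all policies $\pi$, steps $h\in[H]$ and functions $V:\mathcal S\to[0,1]$.

**Theorem 5.4 (Markov games reduce to supervised learning).** For every $\epsilon\in(0,1)$, `PairCE`$(\epsilon)$ returns a Markov joint policy $\sigma$ with
$$\mathbb E\operatorname{Gap}(\sigma)\le\epsilon .$$
The numbers of episodes, calls to $\mathcal L$, hypothesis evaluations and other operations are all at most
$$(2mAHBn_0/\epsilon)^{C},$$
where $C$ depends only on $c$. The same bound holds for the inverse of every tolerance passed to $\mathcal L$. In particular, if $\mathcal L$ and its hypotheses run in polynomial time, so do `PairCE` and its output policy.

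**Corollary 5.5.** If $m=1$, the output has expected suboptimality at most $\epsilon$. In a two-player zero-sum game, its marginal policies have expected duality gap at most $2\epsilon$.

**Remark 5.6.** Running with $\epsilon\delta$ in place of $\epsilon$ gives gap at most $\epsilon$ with probability $1-\delta$. The separations cited in Section 2 indicate that Assumption 3.2 cannot be replaced by realizable regression on single inputs. We do not prove that agnostic pair learning is necessary for every class.

## 6 Low-rank Games, Neural Networks, and Kernels

We now construct pair learners. Section 6.1 uses a least-squares oracle, and Section 6.2 uses no oracle.

### 6.1 Low-rank games and neural function approximation

**Proposition 6.1.** Suppose that $\mathcal F$ is pointwise separable and has Rademacher complexity at most $R/\sqrt N$ on every sample of size $N$. Let $(f,g)\in\mathcal F^2$ minimize
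$$\sum_{j=1}^N\big(\ell_j-\gamma f(z_j)g(z_j')\big)^2. \tag{2}$$
Then returning $k(z,z')=f(z)g(z')$ is a pair learner with $N(\gamma)=\lceil256R^2/\gamma^2\rceil$.

A game has *rank $d$* if $\mathbb P_h(\cdot|z)=\langle\phi_h^*(z),\vartheta_h(\cdot)\rangle$ for a vector $\vartheta_h$ of $d$ signed measures. The unknown feature map $\phi_h^*$ lies in a known finite class $\Phi$. We use the usual normalization: $\|\phi(z)\|_2\le1$ for $\phi\in\Phi$, and $\|\int V\,d\vartheta_h\|_2\le\sqrt d$ for $V:\mathcal S\to[0,1]$. No class containing $\vartheta_h$ is given.

**Corollary 6.2 (Low-rank games).** In a game of rank $d$, the guarantees of Theorem 5.4 and Corollary 5.5 hold with cost $\operatorname{poly}(m,A,H,d,\log|\Phi|,1/\epsilon)$. The only oracle is the minimization (2) over signed coordinates of maps in $\Phi$.

**Corollary 6.3 (Neural networks).** Encode $\mathcal Z$ in a Euclidean unit ball. Suppose that every backup is a bias-free ReLU network of a fixed architecture of depth $D$, whose layer Frobenius norms have product at most $B$. Given an oracle for (2) over the normalized networks, the same guarantees hold with cost $\operatorname{poly}(m,A,H,B,D,1/\epsilon)$.

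The number of episodes is independent of the width and input dimension. The networks need not lie near an initialization.

### 6.2 Classes that need no oracle

**Corollary 6.4.** In each case below, Assumption 3.1 alone gives the guarantees of Theorem 5.4 and Corollary 5.5 in polynomial time.

(a) $\mathcal F$ is the unit ball of the reproducing kernel Hilbert space of an efficiently evaluable kernel $\kappa$ on $\mathcal Z$, with $\kappa(z,z)\le1$.

(b) $\mathcal F$ consists of $d$ given features and their negatives.

(c) $\mathcal Z\subseteq\mathbb R^d$, and $\mathcal F$ consists of signed indicators of intersections of a constant number of coordinate threshold conditions.

In (b) and (c), the time is polynomial in $d$ and the number of episodes is polynomial in $\log d$.

With one player, case (b) is the setting of Golowich et al. (2024a). Case (c) covers weighted ensembles of shallow decision trees.

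**Remark 6.5 (Kernel mixture games).** Suppose that $\mathbb P_h(dx'|z)=\langle\phi(x'|z),\theta_h\rangle\,\varpi(dx')$ for a known probability measure $\varpi$, with $\|\theta_h\|\le B$ and $\int\|\phi(x'|z)\|^2\varpi(dx')\le1$. Then $\mathbb P_hV(z)$ is the $L^2(\varpi)$ inner product of $\phi(\cdot|z)$ with $V(\cdot)\theta_h$. Case (a) applies whenever
$$\kappa(z,z')=\int\langle\phi(x'|z),\phi(x'|z')\rangle\,\varpi(dx')$$
can be evaluated, and no effective dimension appears.

This normalization is stronger than that of Li et al. (2022), and some strengthening is necessary. Their model includes a binary tree with one unknown winning leaf, using one orthogonal feature per leaf and $\|\theta_h\|=O(1)$. That problem requires $2^{\Omega(H)}$ episodes.

## 7 Conclusions

When a function class contains all Bellman backups, an agnostic learner for its pairwise products suffices to learn equilibria in polynomial time, for any number of players. It remains open whether a single minimization oracle can also attain optimal statistical rates. It also remains open whether some supervised task is exactly equivalent to learning these games.

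# Appendix

Appendix A proves the results for games. Appendix B proves the results for exploration. Appendix C treats the classes of Section 6. Appendix D proves Lemma 5.1 and three auxiliary lemmas.

## A Proof of Results for `PairCE`

### A.1 Proof of Theorem 5.4

Define the normalized one-step gain from deviating by
$$u_h^\sigma(x)=\frac1H\max_i\max_{\varphi:\mathcal A_i\to\mathcal A_i}\mathbb E_{a\sim\sigma_h(\cdot|x)}\big[Q^\sigma_{i,h}(x,\varphi(a_i),a_{-i})-Q^\sigma_{i,h}(x,a)\big]\in[0,1]. \tag{3}$$
Write $u_h^t=u_h^{\sigma^t}$. Lemma D.3 gives $\mathbb E[\rho_h^tu_h^t]\le\eta_1$.

Let $\psi$ be a modification for player $i$. Telescoping $V^{\sigma^t}_{i,h}(x_h)$ along a trajectory of $\psi\diamond\sigma^t$ gives
$$V_i^{\psi\diamond\sigma^t}-V_i^{\sigma^t}\le H\sum_h\mathbb E_{\psi\diamond\sigma^t}\,u_h^t(x_h).$$

The modification defines a randomized policy in $\mathcal M_i(\sigma^t)$: draw $a_i$ from its conditional law given $(x,a_{-i})$, and apply $\psi_h$. Every backup of $\mathcal M_i(\sigma^t)$ is a backup of the game, as one sees by first averaging over the next actions of the other players. Theorem 5.3 therefore applies in $\mathcal M_i(\sigma^t)$. It gives variables $\Xi^{t,i}\ge0$ with $\mathbb E\,\Xi^{t,i}\le\epsilon_1$ and
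$$\operatorname{Gap}(\sigma^t)\le H\sum_{i,h}\Big(\frac{\mu_h^{t,i}u_h^t}{\zeta}+\Xi^{t,i}\Big)=\frac{mH}{\zeta}\sum_hd_h^tu_h^t+H^2\sum_i\Xi^{t,i}.$$

The laws $d_1^t$ are all equal. For $h\ge2$, each $d_h^t$ has the form $q^t\mathbb P_{h-1}$. Lemma 5.1 is a deterministic statement, so it applies to the realized sequences. Since $\sum_{j<t}d_h^j\le T\rho_h^t$,
$$\mathbb E\,\frac1T\sum_td_h^tu_h^t\le\alpha_1+T\eta_1=\zeta\epsilon_1 .$$
Averaging over $t$ yields $\mathbb E\operatorname{Gap}(\sigma)\le2mH^2\epsilon_1=\epsilon$. The cost bound was shown at the end of Section 4. ∎

### A.2 Proof of Corollary 5.5

Against Markov opponents, some deterministic Markov policy is a best response. Such a policy is a modification that ignores the recommended action. This proves the claim for $m=1$.

In a zero-sum game, let $\pi_1,\pi_2$ be the marginals of $\sigma$. The same observation gives
$$\sup_\pi V_1^{\pi,\pi_2}\le V_1^\sigma+\operatorname{Gap}(\sigma),\qquad\inf_\pi V_1^{\pi_1,\pi}\ge V_1^\sigma-\operatorname{Gap}(\sigma).$$
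Subtracting proves the claim. ∎

## B Proof of Results for `Explore`

### B.1 Proof of Theorem 5.3

Fix a round $t$ and suppress its index. The construction of $\mu_h$ gives
$$\mu_h\overline{\mathbb P}_h\le\tfrac{h+1}{h}\,\mu_{h+1}\qquad(h<H). \tag{4}$$
Let $\beta_h$ and $\Xi_h$ be the mean bonus and the error variable from Lemma 5.2. Put $U_{H+1}=0$ and
$$U_h(x)=\bar\beta_h(x)+\max_ag_h(x,a),\qquad e_h=|g_h-\mathbb P_hU_{h+1}|.$$
Then $0\le g_h\le H-h$ and $0\le e_h\le H$. For $h<H$, the regression label has conditional mean $\mathbb P_hU_{h+1}/(H-h)$, which is a $[0,1]$-valued backup. Hence $\mathbb E[\mu_he_h]\le H\eta$.

Call the round *good* if $A^3\mu_he_h+A^2\Xi_h\le\zeta$ for all $h$. By Markov's inequality, a round fails to be good with probability at most $2A^3H^2\eta/\zeta=\epsilon/3$.

**Step 1: optimism in a good round.** Fix $\tau\in[H]$ and $V:\mathcal S\to[0,1]$ with $\mu_\tau V\le\zeta$. Define
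$$W_\tau(x,a)=V(x),\qquad W_h=\mathbb P_h\big[\max_aW_{h+1}(\cdot,a)\big]\quad(h<\tau).$$
Then $0\le W_h\le1$ and $\sup_\pi\mathbb E_\pi V(x_\tau)=\mathbb E_{x_1}\max_aW_1(x_1,a)$.

Set $\Delta_{\tau+1}=0$ and $\Delta_\tau=V$. Working backward, put $f_h=\overline{\mathbb P}_h\Delta_{h+1}$ for $h\le\tau$, and
$$\Delta_h=\min\Big\{1,\ A^3e_h+A^2\big(\overline{\mathbb P}_hf_{h+1}-\beta_h-3M\zeta\big)_+\Big\}\qquad(h<\tau).$$

We first show by backward induction that $\mu_h\Delta_h\le\zeta$ for $h\le\tau$. This holds at $h=\tau$. For $h<\tau$, the function $f_{h+1}$ is a $[0,1]$-valued backup. It vanishes if $h=\tau-1$. Otherwise (4) gives
$$\mu_h\overline{\mathbb P}_hf_{h+1}\le3\mu_{h+2}\Delta_{h+2}\le3\zeta.$$
In both cases, Lemma 5.2 gives $\mu_h\Delta_h\le A^3\mu_he_h+A^2\Xi_h\le\zeta$.

Next we claim that, pointwise,
$$W_h\le A^2\beta_h+A^3g_h+3A^2M\zeta(\tau-h)+\Delta_h+Af_h. \tag{5}$$
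This holds at $h=\tau$. The maximum over actions of a nonnegative function is at most $A$ times its average. Thus (5) implies
$$\max_aW_h(\cdot,a)\le A^3U_h+3A^2M\zeta(\tau-h)+A\bar\Delta_h+A^2\bar f_h. \tag{6}$$
Applying $\mathbb P_h$ to (6) at step $h+1$ gives
$$W_h\le A^3g_h+A^3e_h+3A^2M\zeta(\tau-h-1)+Af_h+A^2\,\overline{\mathbb P}_hf_{h+1}.$$
If $\Delta_h(z)<1$, this implies (5) at $z$ by the definition of $\Delta_h$. If $\Delta_h(z)=1$, then (5) holds because $W_h\le1$ and all its terms are nonnegative. This proves the claim.

Now integrate (6) at $h=1$ against the initial law. We have $\mu_1\Delta_1\le\zeta$, $\mu_1f_1\le2\zeta$ and $M\ge1$. Therefore
$$\sup_\pi\mathbb E_\pi V(x_\tau)\le A^3\,\mathbb E_{x_1}U_1(x_1)+3A^2MH\zeta=A^3\,\mathbb E_{x_1}U_1(x_1)+\epsilon/3. \tag{7}$$

**Step 2: the optimistic value is small on average.** In this step, let $d_h^t$ be the law of $x_h$ under $\pi^t$. Let $u_h^t=(\bar\beta_h+\bar e_h/H)/2\in[0,1]$, computed in round $t$. Since $\pi^t$ is greedy,
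$$U_h(x)\le\bar\beta_h(x)+A\bar e_h(x)+\mathbb P_hU_{h+1}(x,\pi_h^t(x)).$$
Unrolling gives $\mathbb E_{x_1}U_1(x_1)\le2AH\sum_hd_h^tu_h^t$.

Since $\eta\le\alpha$, we have $\mathbb E[\mu_h^tu_h^t]\le(3\alpha+\eta)/2\le2\alpha$. The choice $s=h$ in the definition of $\mu_h^t$ shows that $\sum_{j<t}d_h^ju_h^t\le HK\mu_h^tu_h^t$. Lemma 5.1 then yields
$$\mathbb E\,\frac1K\sum_td_h^tu_h^t\le\alpha_0+2HK\alpha=2\alpha_0 .$$
For uniform $t$, the first term on the right of (7) thus has expectation at most $4A^4H^2\alpha_0=\epsilon/3$.

**Step 3: conclusion.** For the returned round, set
$$\Xi=A^3\,\mathbb E_{x_1}U_1(x_1)+\epsilon/3+\mathbf 1\{\text{the round is not good}\}.$$
Then $\mathbb E\,\Xi\le\epsilon$. If $\mu_hV\le\zeta$ and the round is good, the required inequality follows from (7). In all other cases its right-hand side is at least $1$. ∎

### B.2 Proof of Lemma 5.2

Write $\overline{\mathbb P}=\overline{\mathbb P}_h$. Let $\mathbb E_1$ denote expectation over a fresh pair $(\omega,I)$, with the trained objects held fixed. Let $\mathbb E_0$ denote expectation over $\omega\sim\mu\times\nu^n$.

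By Lemma D.2, the pair $(z,y_I)$ has a density $p$ with respect to $\mu\times\nu$, and
$$(\mu\times\nu)\big(p-L(\theta)\big)_+\le\theta\qquad\text{for all }\theta\in(0,1). \tag{8}$$
Consequently, for every bounded $F$,
$$\mathbb E_1F(\omega,I)=\mathbb E_0\,\frac1n\sum_ip(z,y_i)F(\omega,i). \tag{9}$$

**Step 1: the true successor is rarely heavy.** At most $n/M$ indices have $w^j_\omega(i)>M/n$. Splitting $p$ at $L(\alpha)$ in (9) and using (8) gives
$$\mathbb E_1\mathbf 1\{w^j_\omega(I)>M/n\}\le L(\alpha)/M+\alpha=2\alpha. \tag{10}$$

**Step 2: the bonus and the learner's advantage are small.** Let $\mathcal D_j$ and $\mathcal D'_j$ be the two example laws in iteration $j$. Define
$$G_j=\mathbb E\big[\mathcal D_j[\ell k_j]+\mathcal D'_j[\ell k'_j]\ \big|\ \text{iterations before }j\big]+2\gamma .$$
By (1), $G_j\ge0$.

The costs $c_j$ lie in $[-2,3]$. For losses in an interval of length $5$, exponential weights with step $\gamma$ has regret at most $(\log n)/\gamma+25\gamma J/8$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Hence, for every $(\omega,I)$,
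$$\frac1J\sum_j\Big(\sum_iw^j_\omega(i)c_j(\omega,i)-c_j(\omega,I)\Big)\le5\gamma .$$

Let $\beta^j$ be the mean bonus associated with $w^j$. Under $\mathbb E_1$, the three parts of the $j$-th summand contribute
$$2\mathcal D_j[\ell k_j],\qquad 2\mathcal D'_j[\ell k'_j],\qquad\text{and at least }\lambda(\mu\beta^j-2\alpha),$$
the last by (10). Taking expectations over training and a uniform $j$,
$$2\,\mathbb E\,G_j+\lambda\,\mathbb E[\mu\beta^j]\le9\gamma+2\alpha\lambda=3\alpha\lambda .$$
Both terms on the left are nonnegative. So $\mathbb E[\mu\beta]\le3\alpha$ and $2\,\mathbb E\,G_j\le3\lambda$.

**Step 3: the weights predict every backup.** Fix the returned $j$ and a backup $f$ with $0\le f\le1$. Put
$$\hat f(\omega)=\sum_iw_\omega^j(i)f(y_i),\qquad X(\omega)=\hat f(\omega)-\overline{\mathbb P}f(z)\in[-1,1].$$
Then
$$\mathbb E_1X^2=\mathbb E_1\big[X\,(\hat f(\omega)-f(y_I))\big]+\mathbb E_1\big[X\,(f(y_I)-\overline{\mathbb P}f(z))\big]. \tag{11}$$

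Given $\omega$, the indices $I$, $I'$ and $I''$ are independent. The first term of (11) therefore equals
$$2\,\mathcal D_j'\big[\ell\,f(y_{I''})f(y)\big]+2\,\mathcal D_j\big[\ell\,(-\overline{\mathbb P}f)(z)\,f(y)\big].$$
Both $f$ and $-\overline{\mathbb P}f$ are backups, so (1) bounds this by $2B^2G_j$.

By (9) and $|X|\le1$, the second term of (11) is at most
$$\mathbb E_0\Big|\frac1n\sum_ip(z,y_i)\big(f(y_i)-\overline{\mathbb P}f(z)\big)\Big| .$$
Given $z$, the summands are independent with mean zero. Write $p=\min\{p,L(\lambda)\}+(p-L(\lambda))_+$, and center the two resulting parts given $z$. Each truncated summand has second moment at most $L(\lambda)$, since $p$ has mean $1$. Each centered tail summand has absolute mean at most $2\lambda$, by (8). The second term of (11) is thus at most $\sqrt{L(\lambda)/n}+2\lambda\le3\lambda$. We conclude that
$$\mathbb E_1X^2\le2B^2G_j+3\lambda,$$
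and this bound does not depend on $f$.

**Step 4: conclusion.** Separating heavy and light candidates gives
$$\hat f(\omega)\le b(\omega)+\frac Mn\sum_if(y_i).$$
Taking the conditional mean given $z$,
$$\overline{\mathbb P}f(z)\le\beta(z)+M\,\nu f+M/n+\mathbb E_1\big[|X|\,\big|\,z\big].$$
The required inequality therefore holds with $\Xi=M/n+\sqrt{2B^2G_j+3\lambda}$. By Jensen's inequality, $\mathbb E\,\Xi\le\eta/2+\sqrt{6B^2\lambda}=\eta$. ∎

## C Proof of Results for Specific Classes

**Proof of Proposition 6.1.** Let $\hat{\mathcal D}$ be the empirical law. The objective (2), divided by $N$, equals $1-2\gamma\hat{\mathcal D}[\ell fg]+\gamma^2\hat{\mathcal D}[f^2g^2]$. Its minimizer therefore maximizes $\hat{\mathcal D}[\ell fg]$ to within $\gamma/2$.

We have $fg=\frac14(f+g)^2-\frac14(f-g)^2$, and $t\mapsto t^2/4$ is $1$-Lipschitz on $[-2,2]$. By contraction, the product class has Rademacher complexity at most $4R/\sqrt N$. Symmetrization bounds the expected loss in correlation by $8R/\sqrt N+\gamma/2\le\gamma$. ∎

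**Proof of Corollary 6.2.** Let $\mathcal F$ consist of the signed coordinates of maps in $\Phi$. For $V:\mathcal S\to[-1,1]$, we have $\|\int V\,d\vartheta_h\|_1\le2d$. So Assumption 3.1 holds with $B=2d$. The finite-class bound gives $R=\sqrt{2\log(2d|\Phi|)}$. Apply Proposition 6.1 and Theorem 5.4. ∎

**Proof of Corollary 6.3.** Let $\mathcal F$ consist of the networks whose layers all have Frobenius norm at most $1$. Positive homogeneity gives Assumption 3.1. This class has Rademacher complexity $O(\sqrt{D/N})$ on the unit ball (Golowich et al., 2018, Theorem 1). Apply Proposition 6.1 and Theorem 5.4. ∎

**Proof of Corollary 6.4.** For (a), let $\phi$ be the feature map of $\kappa$. Let $v=\mathcal D[\ell\,\phi(z)\otimes\phi(z')]$, and let $\hat v$ be its empirical version. Return
$$k(z,z')=\langle\hat v,\phi(z)\otimes\phi(z')\rangle/\|\hat v\|,$$
or $k=0$ if $\hat v=0$. This takes $O(N^2)$ kernel evaluations. Every product from $\mathcal F$ has correlation at most $\|v\|$, while $\mathcal D[\ell k]\ge\|v\|-2\|\hat v-v\|$. Since $\mathbb E\|\hat v-v\|\le N^{-1/2}$, the choice $N(\gamma)=\lceil4/\gamma^2\rceil$ suffices.

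For (b), solve (2) by enumerating pairs of features. For (c), the class has $(Nd)^{O(1)}$ restrictions to a sample, which can also be enumerated. In both cases $R=O(\sqrt{\log(2d)})$, by the finite-class and VC bounds respectively. ∎

## D Proof of Auxiliary Lemmas

### D.1 Proof of Lemma 5.1

Let $p_t$ be the density of $d^t$ with respect to $\sum_jd^j$. Then
$$\sum_t\Big(d^tu^t-\sum_{j<t}d^ju^t\Big)\le\int\sum_t\Big(p_t-\max_{j<t}p_j\Big)_+=\int\max_tp_t ,$$
where an empty maximum is $0$. If the laws are all equal, the last integral is $1\le\alpha n$.

Otherwise, let $\xi_1,\dots,\xi_n$ be independent uniform signs. Since $p_t=\mathbb E_\xi[\xi_t\sum_j\xi_jp_j]$, we have $\max_tp_t\le\mathbb E_\xi|\sum_j\xi_jp_j|$. With $V_\xi=\operatorname{sign}(\sum_j\xi_jp_j)$, this gives
$$\frac1n\int\max_tp_t\le\mathbb E_\xi\,\frac1n\sum_t\xi_t\,q^t(\mathbb P_hV_\xi).$$

For fixed $\xi$, generate an example by choosing $t$ uniformly, drawing $z\sim q^t$, and returning $(z,z,\xi_t)$. Apply (1) to this law with $f=\mathbb P_hV_\xi$, $g=1$ and $\gamma=\alpha/(2B^2)$. The right-hand side above is then at most
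$$B^2\Big(\gamma+\mathbb E\,\frac1n\sum_t\xi_t\int k(z,z)\,q^t(dz)\Big).$$

At most $N(\gamma)$ indices are drawn in training. Condition on those indices, the training examples and the learner's randomness. The signs of all other indices remain uniform, so their terms have mean zero. The expression is therefore at most $B^2(\gamma+N(\gamma)/n)\le\alpha$. ∎

### D.2 Regression, densities and stage games

**Lemma D.1.** Suppose that $Y\in[0,1]$ and that $\mathbb E[Y|z]=f^*(z)$ is a $[0,1]$-valued backup. For $\eta\in(0,1)$, with $\operatorname{poly}(B,1/\eta)$ calls to $\mathcal L$, one can compute $\hat f:\mathcal Z\to[0,1]$ with $\mathbb E|\hat f(z)-f^*(z)|\le\eta$.

*Proof.* We use Frank–Wolfe boosting. Set $\gamma=\eta^2/(4B^4)$ and $f_0=0$. Given $f_j$, run $\mathcal L$ with tolerance $\gamma$ on examples $(z,z,\ell)$, where $\ell$ is a random sign with conditional mean $Y-f_j(z)$. Let $k_j(z)$ be the returned hypothesis evaluated at $(z,z)$. Let $f_{j+1}$ be $f_j+\gamma(B^2k_j-f_j)$, clipped to $[0,1]$.

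Work in $L^2$ of the law of $z$. By (1) with $f=f^*$ and $g=1$,
$$\mathbb E\big[\langle f^*-f_j,\,B^2k_j-f_j\rangle\,\big|\,f_j\big]\ge\|f^*-f_j\|^2-B^2\gamma .$$
Clipping does not increase the distance to $f^*$, and $|B^2k_j-f_j|\le2B^2$. Hence $s_j=\mathbb E\|f^*-f_j\|^2$ satisfies
$$s_{j+1}\le(1-2\gamma)s_j+6B^4\gamma^2.$$
After $\lceil\gamma^{-2}\rceil$ steps, $s_j\le e^{-2/\gamma}+3B^4\gamma\le\eta^2$. Cauchy–Schwarz completes the proof. ∎

**Lemma D.2.** Let $m=1$. Let $\Lambda$ be the joint law of $z\sim\mu$ and $y\sim\overline{\mathbb P}_h(\cdot|z)$, and let $\nu=\mu\overline{\mathbb P}_h$. Then $\Lambda$ has a density $p$ with respect to $\mu\times\nu$, and (8) holds.

*Proof.* Fix $\theta\in(0,1)$ and $u:\mathcal Z^2\to[0,1]$. Let $n=L(\theta)$, and draw $z_1,\dots,z_n$ independently from $\mu$. Apply Lemma 5.1 with $d^t=\mathbb P_h(\cdot|z_t)$ and with $u^t$ the action average of $u(z_t,\cdot)$. Taking expectations and dividing by $n$,
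$$\Lambda u\le\theta+L(\theta)\,(\mu\times\nu)u .$$
As $\theta$ is arbitrary, $\Lambda$ vanishes on the null sets of $\mu\times\nu$, so $p$ exists. The choice $u=\mathbf 1\{p>L(\theta)\}$ gives (8). ∎

**Lemma D.3.** With $J'=O(A^2\log(2A)/\eta^2)$, the output $\sigma$ of `Stage`$(\rho,\eta)$ satisfies $\mathbb E[\rho_hu_h^\sigma]\le\eta$ for every $h$, where $u_h^\sigma$ is defined in (3).

*Proof.* Blum and Mansour (2007) give a deterministic polynomial-time rule that chooses mixed actions $p^j$ from past payoff vectors. For every sequence $v^j\in[0,2]^{\mathcal A_i}$, it guarantees
$$\max_{\varphi:\mathcal A_i\to\mathcal A_i}\sum_{j=1}^{J'}\sum_{a'}p^j(a')\big(v^j(\varphi(a'))-v^j(a')\big)=O\big(A\sqrt{J'\log A}\big).$$
Choose $J'$ so that this is at most $\eta J'/2$.

Fix $h$, a state $x$, and the trained regressors. Given the earlier rounds and $a^j_{-i}$, the action $a_i^j$ has law $p_i^j$ and the vector $v_i^j$ is determined. So, for all $i$ and $\varphi$,
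$$\frac1{J'}\sum_j\mathbb E\big[v_i^j(\varphi(a_i^j))-v_i^j(a_i^j)\big]\le\eta/2 ,$$
where the expectation is over the internal simulation.

Let $\delta_i^j(x)$ be the mean of $|\hat f_i^j-\mathbb P_hV^\sigma_{i,h+1}/H|$ at $(x,a',a^j_{-i})$, over the simulation and a uniform $a'$. Replacing $v_i^j$ by $Q^\sigma_{i,h}(x,\cdot,a^j_{-i})/H$ changes the $j$-th expectation by at most $2A\delta_i^j(x)$. Therefore
$$u_h^\sigma(x)\le\frac\eta2+\frac{2A}{J'}\sum_{i,j}\delta_i^j(x).$$

The law of $a^j$ depends only on regressors from earlier rounds, and the regression target is a $[0,1]$-valued backup. Lemma D.1 thus gives $\mathbb E[\rho_h\delta_i^j]\le\eta/(4Am)$. Integrating the last display proves the lemma. ∎
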